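\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily How far cyclic projections onto halfspaces and hyperplanes\\ can miss the nearest point}
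\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cyclic projections onto finitely many halfspaces and hyperplanes with a common point converge to a point of the intersection, but in general not to the one nearest to the starting point. The distance between these two points, divided by the initial distance to the intersection, is at most $1$. We determine how close to $1$ this relative error can be. For $m$ halfspaces its supremum is $1-2^{-\Theta(m)}$. The upper bound is independent of the angles and of the dimension. The lower bound comes from one family that works for every ordering of the halfspaces, and also for equally weighted averages of the projections and for farthest-set projections. Hyperplanes count only polynomially: for $m$ sets of which at most $h\geq1$ are halfspaces, the gap to $1$ lies between constant multiples of two fixed negative powers of $m2^h$. We prove a corresponding estimate in every dimension $d\geq4$. For $m$ halfspaces whose normals have pairwise nonnegative inner products, the worst relative error is exactly $\cos^m(\pi/(2m))$.
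\end{abstract}

\section{Introduction}\label{sec:intro}

Our setting is the following:
\[
\boxed{\ \HH\text{ is a real Hilbert space},\quad m\geq1,\quad I:=\{1,\ldots,m\}.\ }
\]
For each $i\in I$ we are given $u_i\in\HH\smallsetminus\{0\}$, $\eta_i\in\R$, and a set $C_i$ which is one of
\[
\boxed{\ W_i:=\{x\in\HH:\innp{x,u_i}\leq\eta_i\}\quad\text{and}\quad H_i:=\{x\in\HH:\innp{x,u_i}=\eta_i\}.\ }
\]
The intersection $C:=\bigcap_{i\in I}C_i$ is always assumed to be nonempty.

The cyclic projections $x_k:=(\Pro_{C_m}\cdots\Pro_{C_1})^kx_0$ converge to a point $x_\infty\in C$; the theory for inequalities goes back to \cite{Agmon,MS}. If all the sets are hyperplanes, then $x_\infty=\Pro_Cx_0$ \cite{Halperin}. Ouyang \cite[Theorems~4.17 and 6.5]{Ouyang} proved the same identity for a hyperplane followed by a halfspace, and for two halfspaces with $\innp{u_1,u_2}\leq0$. For two halfspaces with independent normals and $\innp{u_1,u_2}>0$, the same paper shows that one sweep reaches $C$ but may miss $\Pro_Cx_0$. It leaves the passage to finitely many sets as future work.

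For $x_0\notin C$, we measure the failure of the identity by the \emph{relative error}
\[
\err:=\frac{\norm{x_\infty-\Pro_Cx_0}}{\norm{x_0-\Pro_Cx_0}}.
\]
The projectors are nonexpansive and fix $\Pro_Cx_0$, so $\err\leq1$. Our aim is \emph{to find out by how much any extension of the two-set results to $m$ sets can improve on this trivial bound.}

Let $\kappa(m,h,d)$ be the supremum of $\err$ for cyclic projections, over all starting points and all families of at most $m$ sets, at most $h$ of them halfspaces, whose normals span a space of dimension at most $d$. The space $\HH$ may vary, and the choice $d=m$ imposes no restriction. Put
\[
\Phi(h,d):=\sum_{j=0}^{d}\binom hj,\qquad\text{so that }\Phi(h,d)=2^h\text{ when }d\geq h.
\]
We prove four results.
\begin{enumerate}
\item[\textbf{R1:}] For $m$ halfspaces with $\innp{u_i,u_j}\geq0$ for all $i,j$, the largest relative error is $\cos^m(\pi/(2m))$ (Proposition~\ref{prop:acute}). For two arbitrary halfspaces it is $1/2$.

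\item[\textbf{R2:}] With $B:=md\,\Phi(h,d)$, we have $1-\kappa(m,h,d)\geq 1/(256B\log_2(2B))$ (Theorem~\ref{thm:upper}).

\item[\textbf{R3:}] For all integers $q\geq2$ and $n\geq1$, there are $3qn+5$ halfspaces in $\R^{3n+3}$ and a starting point such that $\err\geq1-51q^{-n}$ for \emph{every} ordering, even one that changes from sweep to sweep (Theorem~\ref{thm:lower}). Together with \textbf{R2}, this gives
\begin{equation}\label{eq:main}
\frac{2^{-m}}{768\,m^3}\leq1-\kappa(m,m,m)\leq2^{8-m/6}.
\end{equation}

\item[\textbf{R4:}] One halfspace and $m-1$ suitably ordered hyperplanes in $\R^4$ can give $\err\geq1-O(m^{-2/7})$ (Theorem~\ref{thm:one}). For $1\leq h\leq m$ and $4\leq d\leq m$, the gap $1-\kappa(m,h,d)$ lies between constant multiples of two fixed negative powers of $m\Phi(h,d)$ (Theorem~\ref{thm:summary}).
\end{enumerate}
Results \textbf{R2} and \textbf{R3} also hold for equally weighted averages of the projections and for projections onto a farthest set. The constants in the exponents of our upper and lower bounds do not match.

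Bauschke, Burachik, Herman and Kaya \cite{BBHK} give conditions under which alternating projections agree with Dykstra's algorithm, and Bauschke and Koch \cite{BK} compare feasibility methods and best approximation methods for halfspaces. The closest general estimate that we know is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM1,KKM2}: successive projections onto $m$ linear subspaces of $\R^d$, in any order, satisfy
\[
\norm{x_0-x_k}^2\leq c(m,d)\big(\norm{x_0}^2-\norm{x_k}^2\big)
\]
for some constant $c(m,d)$. When every $H_i$ passes through $\Pro_Cx_0$, this yields $\err^2\leq1-1/c(m,d)$. The existence of a gap independent of the angles is therefore theirs in that case. What we add is its size for the cyclic method, from both sides, and our proofs do not use their theorem.

Several of our tools have precedents. Turning a vector by many small projections is a standard device. It is combined with widely separated time scales in the divergence examples of Paszkiewicz \cite{Pasz}, Kopeck\'a and M\"uller \cite{KM}, and Kopeck\'a and Paszkiewicz \cite{KP}. There the order of the projections is designed along with the sets, whereas in \textbf{R3} the geometry alone has to impose the schedule. Lifted descriptions of polygons with exponentially many sides appear in Ben-Tal and Nemirovski \cite{BTN}, and linear programs with exponentially many scales in Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ}. Lemma~\ref{lem:slow}, a coarse polyhedral substitute for the logarithm, is in the spirit of these constructions; see \cite{YX} for approximations of the exponential cone. The idea behind \textbf{R2}, that only a bounded number of scales determined by the normals can matter, is akin to that of Vavasis and Ye \cite{VY}.

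Section~\ref{sec:aux} isolates the two inequalities on which both main bounds rest. Section~\ref{sec:acute} proves \textbf{R1}, Section~\ref{sec:upper} proves \textbf{R2}, and Section~\ref{sec:lower} contains the construction for \textbf{R3}. Section~\ref{sec:one} treats a single halfspace and combines the estimates.

As for notation, $\Pro_D$ is the projector onto a nonempty closed convex set $D$, and $\dist(x,D):=\norm{x-\Pro_Dx}$. The adjoint of an operator $U$ is $U^*$. The largest violation of a constraint at $x$ is
\[
g(x):=\max_{i\in I}\dist(x,C_i).
\]

\section{Auxiliary results}\label{sec:aux}

\subsection*{Polyhedra and arrangements}

The first fact is Hoffman's error bound, applied in $\spn\{u_1,\ldots,u_m\}$.

\begin{fact}[{\cite{Hoffman}}]\label{fact:hoffman}
There is $\mu>0$, depending on the family, such that $\dist(x,C)\leq\mu\,g(x)$ for all $x\in\HH$.
\end{fact}

\begin{fact}[{\cite{Buck}}]\label{fact:cells}
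The complement of the union of $h$ hyperplanes in $\R^d$ has at most $\Phi(h,d)$ connected components.
\end{fact}

\subsection*{Admissible sequences}

\begin{definition}\label{def:adm}
Let $L\geq m$. A sequence $(x_k)_{k\geq0}$ in $\HH$ is \emph{$L$-admissible} if there are numbers $\rho_k\geq0$ such that, for all $k\geq0$ and $z\in\HH$,
\begin{subequations}
\begin{align}
g(x_k)&\leq\sqrt L\,\rho_k,\label{eq:adm1}\\
\norm{x_{k+1}-z}^2&\leq\norm{x_k-z}^2-\rho_k^2+2\sqrt L\,g(z)\rho_k.\label{eq:adm2}
\end{align}
\end{subequations}
\end{definition}

\begin{lemma}\label{lem:methods}
Let $L\geq m$. Suppose that each $x_{k+1}$ is obtained from $x_k$ in one of the following ways, which may depend on $k$:
\begin{enumerate}
\item by a composition of at most $L$ of the projectors $\Pro_{C_i}$ in which every $i\in I$ occurs;
\item as the average $\frac1m\sum_{i\in I}\Pro_{C_i}x_k$;
\item as $\Pro_{C_i}x_k$ for an index $i$ with $\dist(x_k,C_i)=g(x_k)$.
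\end{enumerate}
Then $(x_k)$ is $L$-admissible. In particular, cyclic projections in any order are $m$-admissible.
\end{lemma}

\begin{proof}
Let $y,z\in\HH$ and $y':=\Pro_{C_i}y$. Since $\innp{y-y',\Pro_{C_i}z-y'}\leq0$, we have
\begin{equation}\label{eq:step}
\begin{aligned}
\norm{y'-z}^2&=\norm{y-z}^2-\norm{y-y'}^2+2\innp{y-y',z-y'}\\
&\leq\norm{y-z}^2-\norm{y-y'}^2+2g(z)\norm{y-y'}.
\end{aligned}
\end{equation}

(i): Let $\rho_k^2$ be the sum of the squared step lengths in the composition. The path formed by these steps has length at most $\sqrt L\rho_k$ and visits every $C_i$. This gives \eqref{eq:adm1}, and summing \eqref{eq:step} along the path gives \eqref{eq:adm2}.

(ii): Take $\rho_k^2:=\frac1m\sum_i\dist(x_k,C_i)^2$, so that $g(x_k)\leq\sqrt m\rho_k$. For \eqref{eq:adm2}, average \eqref{eq:step} over $i$ and use the convexity of $\norm{\cdot}^2$.

(iii): Take $\rho_k:=g(x_k)$ and use \eqref{eq:step}.
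\end{proof}

\begin{lemma}\label{lem:stop}
Let $(x_k)$ be $L$-admissible.
\begin{enumerate}
\item The sequence converges to a point $x_\infty\in C$. For $z\in C$, the distance $\norm{x_k-z}$ is nonincreasing and $\sum_k\rho_k^2\leq\norm{x_0-z}^2-\norm{x_\infty-z}^2$.
\item For $\tau>0$, let $k(\tau)$ be the least $k$ with $\rho_k\leq2\sqrt L\,\tau$. Then $k(\cdot)$ is nonincreasing, $g(x_{k(\tau)})\leq2L\tau$, and $x_{k(\tau)}\to x_\infty$ as $\tau\downarrow0$.
\item If $\tau>0$ and $g(z)\leq\tau$, then $\norm{x_k-z}$ is nonincreasing for $0\leq k\leq k(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in C$, \eqref{eq:adm2} reads $\norm{x_{k+1}-z}^2\leq\norm{x_k-z}^2-\rho_k^2$. Hence $\rho_k\to0$, and $\dist(x_k,C)\to0$ by \eqref{eq:adm1} and Fact~\ref{fact:hoffman}. Taking $z=\Pro_Cx_k$ shows that $\norm{x_l-x_k}\leq2\dist(x_k,C)$ for $l\geq k$. This proves (i), and also $\norm{x_\infty-x_k}\leq2\mu g(x_k)$. Now (ii) follows from \eqref{eq:adm1}. In (iii) we have $\rho_k>2\sqrt L\,g(z)$ for $k<k(\tau)$, and \eqref{eq:adm2} gives the claim.
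\end{proof}

Thus $\err$ is defined for every admissible sequence that starts outside $C$.

\section{Halfspaces whose normals have nonnegative inner products}\label{sec:acute}

We begin with the exact size of the failure found in \cite{Ouyang}. The extremal example is the familiar subdivided quarter turn, which Section~\ref{sec:lower} will imitate with exponentially fewer halfspaces.

\begin{proposition}\label{prop:acute}
Suppose that $C_i=W_i$ and $\innp{u_i,u_j}\geq0$ for all $i,j\in I$. Then cyclic projections reach $C$ in one sweep, and $\err\leq\cos^m(\pi/(2m))$ for every $x_0\notin C$. Equality holds for an example in $\R^2$.
\end{proposition}

\begin{proof}
Put $y_0:=x_0$ and $y_i:=\Pro_{W_i}y_{i-1}$. Each step subtracts a nonnegative multiple of some $u_j$, so it increases none of the functionals $\innp{\cdot,u_i}$. Hence $y_m\in C$ and $x_\infty=y_m$.

Translate so that $\Pro_Cx_0=0$. We may assume that $y_m\neq0$, and then no $y_i$ vanishes. Let $\theta_i$ be the angle between $y_{i-1}$ and $y_i$. From $\innp{y_{i-1}-y_i,y_i}\geq0$ we get $\norm{y_i}\leq\norm{y_{i-1}}\cos\theta_i$, and in particular $\theta_i<\pi/2$. From $\innp{y_0,y_m}\leq0$ we get $\sum_i\theta_i\geq\pi/2$. As $\log\cos$ is concave and decreasing on $[0,\pi/2[\,$,
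\[
\err\leq\prod_{i\in I}\cos\theta_i\leq\cos^m\frac{\pi}{2m}.
\]
For equality, let $\theta:=\pi/(2m)$, $x_0:=(1,0)$, $u_i:=(\sin i\theta,-\cos i\theta)$ and $\eta_i:=0$. Then $\Pro_Cx_0=0$ because $u_m=x_0$, and $y_i=(\cos\theta)^i(\cos i\theta,\sin i\theta)$.
\end{proof}

For two halfspaces with $\innp{u_1,u_2}<0$ we have $\err=0$ by \cite[Theorem~4.17]{Ouyang}. The worst relative error for two halfspaces is therefore $\cos^2(\pi/4)=1/2$.

\section{An upper bound for halfspaces and hyperplanes}\label{sec:upper}

In this section
\[
\boxed{\ \text{at most $h$ of the sets are halfspaces},\quad\dim\spn\{u_i:i\in I\}\leq d,\quad\norm{u_i}=1\ \ (i\in I).\ }
\]
The last condition is only a normalization.

\subsection*{The scales determined by the normals}

For $y\in\HH$, let $S(y)$ consist of the indices of all the hyperplanes and of those halfspaces that do not contain $y$. There are at most $\Phi(h,d)$ different sets $S(y)$. Indeed, choose one point of $\spn\{u_i:i\in I\}$ for each of them, and increase the right-hand sides of the halfspaces slightly. The chosen points then lie in different cells of the arrangement of the new boundaries, so Fact~\ref{fact:cells} applies.

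For $S\subseteq I$, define $U_S\colon\HH\to\R^S$ by $U_Sx:=(\innp{x,u_i})_{i\in S}$. Let $\Sigma$ be the set of all positive singular values of the operators $U_{S(y)}$, $y\in\HH$. Each of these operators has rank at most $d$, so
\begin{equation}\label{eq:M}
|\Sigma|\leq M:=d\,\Phi(h,d).
\end{equation}
The next lemma is an error bound in which the singular values below the required accuracy play no role.

\begin{lemma}\label{lem:gap}
Suppose that $0\in C$, $\norm x\leq1$ and $s>0$. Let $\sigma$ be the least element of $\Sigma$ that exceeds $s/2$, with $\sigma:=+\infty$ if there is none. Then there is $z\in\HH$ such that
\[
g(z)\leq s\quad\text{and}\quad\norm{x-z}\leq2\sqrt m\,g(x)/\sigma.
\]
\end{lemma}

\begin{proof}
Put $r_i(y):=\innp{y,u_i}-\eta_i$ for a hyperplane, and $r_i(y):=\max\{\innp{y,u_i}-\eta_i,0\}$ for a halfspace. Let $f:=(\sum_ir_i^2)^{1/2}$, so that $g\leq f\leq\sqrt m\,g$. If $f(x)\leq s$, take $z:=x$. Assume from now on that $f(x)>s$.

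The gradient of $f^2/2$ is the Lipschitz map $\sum_ir_iu_i$. Let $y(t)$, $t\geq0$, solve
\[
y'=-v,\qquad v:=\sum_{i\in I}r_i(y)u_i,\qquad y(0)=x.
\]
Since $0\in C$, we have $\eta_i=0$ for hyperplanes and $\eta_i\geq0$ for halfspaces. Hence $\innp{v,y}\geq f(y)^2$. It follows that $\norm{y(t)}\leq1$ and $\norm v\geq f(y)^2$. Moreover,
\begin{equation}\label{eq:energy}
\big(f(y)^2\big)'=-2\norm v^2\leq-2f(y)^4,
\end{equation}
so there is a first time $T<\infty$ with $f(y(T))=s$. Put $z:=y(T)$.

Fix $t\in[0,T]$ and write $S:=S(y(t))$. Then $v=U_S^*r$, where $r:=(r_i(y))_{i\in S}$ has norm $f(y)\geq s$. Let $\Pi$ be the spectral projector of $U_S^*U_S$ for the interval $[0,s^2/4]$. Since $\norm{\Pi U_S^*}=\norm{U_S\Pi}\leq s/2$,
\[
\norm{\Pi v}\leq\tfrac s2f(y)\leq\tfrac12f(y)^2\leq\tfrac12\norm v.
\]
As $v\neq0$, this shows that $\sigma$ is finite and that $\norm{U_Sv}^2\geq\lambda\norm v^2$, where $\lambda:=3\sigma^2/4$.

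The functions $t\mapsto r_i(y(t))$ are locally Lipschitz. Where they are differentiable, the derivative is $-\innp{v,u_i}$ if $i\in S$, and it is $0$ if $i\notin S$, because the function is then at its minimum. Thus $v'=-U_S^*U_Sv$, and $(\norm v^2)'\leq-2\lambda\norm v^2$, almost everywhere on $[0,T]$. Consequently $\int_t^T\norm v\leq\norm{v(t)}/\lambda$. With \eqref{eq:energy} we obtain
\[
\norm{x-z}^2\leq\Big(\int_0^T\norm v\Big)^2=2\int_0^T\norm{v(t)}\Big(\int_t^T\norm v\Big)dt\leq\frac2\lambda\int_0^T\norm v^2\leq\frac{f(x)^2}{\lambda}\leq\frac{4m\,g(x)^2}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection*{The bound}

\begin{theorem}\label{thm:upper}
Let $L\geq m$ and $B:=Ld\,\Phi(h,d)$. Every $L$-admissible sequence with $x_0\notin C$ satisfies
\[
\err\leq1-\frac1{256\,B\log_2(2B)}.
\]
\end{theorem}

\begin{proof}
Translate and rescale so that $\Pro_Cx_0=0$ and $\norm{x_0}=1$. Put $\delta:=1-\norm{x_\infty}^2$. By Lemma~\ref{lem:stop}(i), $\norm{x_k}\leq1$ and $\sum_k\rho_k^2\leq\delta\leq1$. For $j\geq0$, let
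\[
\tau_j:=\frac{2^{-j}}{2\sqrt L},\qquad k_j:=k(\tau_j),\qquad D_j:=\norm{x_{k_{j+1}}-x_{k_j}}.
\]
Then $k_0=0$ and $x_{k_j}\to x_\infty\in C$. Therefore
\begin{equation}\label{eq:total}
\sum_{j\geq0}D_j\geq\norm{x_0-x_\infty}\geq1.
\end{equation}

\textbf{Step 1: the $D_j$ are square summable.}
For $k_j\leq k<k_{j+1}$ we have $\rho_k>\sqrt L\,\tau_j$, and hence $g(x_{k_j})\leq2L\tau_j\leq2\sqrt L\rho_k$. Summing \eqref{eq:adm2} over these $k$, with $z=x_{k_j}$, gives $D_j^2\leq4L\sum_{k_j\leq k<k_{j+1}}\rho_k^2$. Thus
\begin{equation}\label{eq:squares}
\sum_{j\geq0}D_j^2\leq4L\delta.
\end{equation}

\textbf{Step 2: few of the $D_j$ matter.}
Let $\sigma_j$ be the least element of $\Sigma\cup\{+\infty\}$ that exceeds $\tau_j/4$. Apply Lemma~\ref{lem:gap} with $x=x_{k_j}$ and $s=\tau_{j+1}$. By Lemma~\ref{lem:stop}(iii), the resulting point $z$ satisfies $\norm{x_{k_{j+1}}-z}\leq\norm{x_{k_j}-z}$. Hence
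\[
D_j\leq2\norm{x_{k_j}-z}\leq8\sqrt m\,L\,\tau_j/\sigma_j.
\]
In particular, $D_j=0$ if $\sigma_j=+\infty$. Let $R:=\lceil\log_2(128\sqrt m\,LM)\rceil$, with $M$ as in \eqref{eq:M}. For each $\sigma\in\Sigma$, mark the first $R$ indices $j$ with $\sigma_j=\sigma$, or all of them if there are fewer. Along the indices with $\sigma_j=\sigma$, the ratios $\tau_j/\sigma$ are less than $4$ and decrease by a factor of at least $2$. Their sum over the unmarked ones is therefore at most $2^{3-R}$. It follows that
\[
\sum_{j\text{ unmarked}}D_j\leq64\sqrt m\,LM\,2^{-R}\leq\frac12.
\]

\textbf{Step 3: conclusion.}
At most $MR$ indices are marked. By \eqref{eq:total}, \eqref{eq:squares} and the Cauchy--Schwarz inequality,
\[
\frac12\leq\sum_{j\text{ marked}}D_j\leq\sqrt{4LMR\,\delta}.
\]
Since $LM=B$, we get $1-\err\geq\delta/2\geq1/(32BR)$. Finally, $m\leq B$ gives $R\leq8+\frac32\log_2B\leq8\log_2(2B)$.
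\end{proof}

\section{Halfspaces for which every ordering fails}\label{sec:lower}

The last proof shows what a bad example has to do: it must move a little at each of exponentially many scales of the violation $g$. We shall arrange that the sublevel sets of $g$ look like planar wedges, which close up very slowly as the level decreases.

\subsection*{A slowly increasing function with a short description}

\begin{definition}
A \emph{circuit} with $p$ gates is a recursion $v_k:=\min_j\ell_{k,j}(a,t,v_1,\ldots,v_{k-1})$, $1\leq k\leq p$, in which the $\ell_{k,j}$ are finitely many linear forms with nonnegative coefficients. It \emph{computes} the function $F(a,t):=v_p$ on $\R^2$.
\end{definition}

Such a function is continuous, concave, positively homogeneous, and nondecreasing in both arguments. As the coefficients are nonnegative, $y\leq F(a,t)$ holds if and only if some $v\in\R^{p-1}$ satisfies
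\begin{equation}\label{eq:lift}
v_k\leq\ell_{k,j}(a,t,v_1,\ldots,v_{k-1})\quad(k<p),\qquad y\leq\ell_{p,j}(a,t,v_1,\ldots,v_{p-1}),
\end{equation}
for all $j$. This system has one inequality for each form.

\begin{lemma}\label{lem:slow}
Let $q\geq2$ and $n\geq0$ be integers, and let $A>1$. Some circuit with $3n+1$ gates and $3qn+2$ forms computes a function $F$ for which $\varphi:=F(1,\cdot)$ satisfies
\[
\varphi(0)=0,\qquad\varphi(t)=q^n\ \text{ for all large }t,\qquad\sup_{t\geq0}\big(\varphi(At)-\varphi(t)\big)<2.
\]
\end{lemma}

\begin{proof}
For $n=0$, take $F(a,t):=\min\{a,t\}$. Suppose that $F$ has been found for $n$. Put $N:=q^n$, and let $\beta<2$ be the supremum in the statement. For $\Lambda\geq2$, define
\begin{align*}
a'&:=\min_{0\leq j<q}\big(\Lambda^{2j}a+[j<q-1]\,\Lambda^{-2j-1}t\big),\\
t'&:=\min_{0\leq j<q}\big(\Lambda^{-2j}t+[j>0]\,\Lambda^{2j-1}a\big),\\
F_\Lambda(a,t)&:=\min_{0\leq j<q}\big(jNa+\Lambda^{-2j}F(a',t')\big),
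\end{align*}
where a bracket equals $1$ if its condition holds and $0$ otherwise. The circuit for $F$ is used only once, so we have added $3$ gates and $3q$ forms. We show that $\varphi_\Lambda:=F_\Lambda(1,\cdot)$ has the required properties when $\Lambda$ is large.

\textbf{Step 1: the extreme values.}
Let $a=1$. If $t=0$, then $(a',t')=(1,0)$, so $\varphi_\Lambda(0)=0$. If $t$ is large, then $a'=\Lambda^{2(q-1)}$ and $F(a',t')=Na'$. Hence $\varphi_\Lambda(t)=N\min_j(j+\Lambda^{2(q-1-j)})=qN$.

\textbf{Step 2: $q$ separated copies of $\varphi$.}
Let $a=1$ and $t=\Lambda^{4i}\tau$, where $0\leq i<q$ and $\tau$ ranges over a compact subset of $]0,\infty[\,$. Then
\begin{align*}
\Lambda^{-2i}a'&=\min_j\big(\Lambda^{2(j-i)}+[j<q-1]\,\Lambda^{2(i-j)-1}\tau\big),\\
\Lambda^{-2i}t'&=\min_j\big(\Lambda^{2(i-j)}\tau+[j>0]\,\Lambda^{2(j-i)-1}\big).
\end{align*}
As $\Lambda\to\infty$, every term with $j\neq i$ tends to $+\infty$. Thus $\Lambda^{-2i}(a',t')\to(1,\tau)$ and $\Lambda^{-2i}F(a',t')\to\varphi(\tau)$, uniformly in $\tau$. By concavity and monotonicity, $0<\varphi(\tau)\leq N$. So in the minimum defining $F_\Lambda$, the terms with $j<i$ tend to $+\infty$, and those with $j>i$ are at least $iN+\varphi(\tau)$. Therefore
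\begin{equation}\label{eq:copies}
\varphi_\Lambda(\Lambda^{4i}\tau)\to iN+\varphi(\tau)\quad\text{uniformly on compact subsets of }]0,\infty[\,.
\end{equation}

\textbf{Step 3: the increments.}
Choose $0<\tau_-<\tau_+$ with $\varphi(\tau_-)\leq1$ and $\varphi(\tau_+)=N$. For large $\Lambda$, the intervals $\Lambda^{4i}[\tau_-,\tau_+]$, $0\leq i<q$, are disjoint. If $[t,At]$ meets the $i$th of them, then it is contained in $\Lambda^{4i}[\tau_-/A,A\tau_+]$, and \eqref{eq:copies} gives $\varphi_\Lambda(At)-\varphi_\Lambda(t)\leq\beta+o(1)$. Otherwise $[t,At]$ lies in one of the $q+1$ complementary intervals in $[0,\infty[\,$. By Step~1 and \eqref{eq:copies}, the nondecreasing function $\varphi_\Lambda$ varies by at most $1+o(1)$ on each of these. Both error terms are uniform in $t$, so every sufficiently large $\Lambda$ works.
\end{proof}

\subsection*{Turning the starting point}

\begin{proposition}\label{prop:turn}
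Let $q\geq2$ and $n\geq1$ be integers, $N:=q^n$, $m:=3qn+5$ and $L\geq m$. Let $r_0,r_1\in\R^2$ be unit vectors at an angle $\Theta\in[\pi/2,\pi[\,$, and suppose that
\[
\delta:=\frac{16\,\Theta\tan(\Theta/2)}{N}\leq\frac12.
\]
Then there are $m$ halfspaces in $\R^2\times\R^{3n}\times\R$ with the following properties. The point $x_0:=(r_1,0,0)$ satisfies $\Pro_Cx_0=0$, and the limit of every $L$-admissible sequence starting at $x_0$ has first component $\beta r_0$ with $\beta>1-\delta$.
\end{proposition}

\begin{proof}
Put $\chi:=\cos(\Theta/2)$ and $A:=16L/\chi$. Take $F$ and $\varphi$ from Lemma~\ref{lem:slow}.

\textbf{Step 1: planar sets.}
Write $\xi\in\R^2$ as $\lambda_0r_0+\lambda_1r_1$, and let $a(\xi):=\lambda_0+\lambda_1$. For $t\in\R$, define
\[
K(t):=\big\{\xi\in\R^2:\lambda_0\geq0,\ \lambda_1\geq0,\ N\lambda_1\leq F(a(\xi),t)\big\}.
\]
If $t\leq0\leq a$, then $F(a,t)\leq F(a,0)=0$. Thus $K(t)\subseteq\R_+r_0$ for $t\leq0$.

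For $s\in[0,1]$, put $r(s):=(1-s)r_0+sr_1$, so that $\chi\leq\norm{r(s)}\leq1$. A nonzero $\xi$ with $\lambda_0,\lambda_1\geq0$ equals $a(\xi)\,r(s(\xi))$, where $s(\xi):=\lambda_1/a(\xi)$. For such $\xi$,
\begin{equation}\label{eq:wedge}
\norm\xi\leq a(\xi)\leq\norm\xi/\chi,\qquad\text{and}\qquad\xi\in K(t)\iff s(\xi)\leq\varphi\big(t/a(\xi)\big)/N.
\end{equation}
The angle $\theta(s)$ between $r_0$ and $r(s)$ increases from $0$ to $\Theta$, with
\begin{equation}\label{eq:angle}
\theta'(s)=\sin\Theta/\norm{r(s)}^2\leq2\tan(\Theta/2).
\end{equation}

\textbf{Step 2: the halfspaces.}
By \eqref{eq:lift}, $\xi\in K(t)$ if and only if some $v\in\R^{3n}$ satisfies a system
\begin{equation}\label{eq:system}
\innp{b_i,\xi}+\innp{c_i,v}\leq\gamma_it\qquad(1\leq i\leq m-1).
\end{equation}
It consists of the $3qn+2$ inequalities of the circuit, for which $c_i\neq0$, and the two sign conditions, for which $b_i\neq0$. All $\gamma_i$ are nonnegative, and after rescaling we have $\gamma_i\in\{0,1\}$. For $\varepsilon>0$, define
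\begin{align*}
W_i&:=\big\{(\xi,\zeta,\omega):\innp{b_i,\xi}+\varepsilon^{-1}\innp{c_i,\zeta}\leq\varepsilon^{-2}\gamma_i\omega\big\}\qquad(1\leq i\leq m-1),\\
W_m&:=\big\{(\xi,\zeta,\omega):\omega\leq0\big\}.
\end{align*}
Their intersection $C$ contains $0$. By Step~1, the first component of every point of $C$ lies in $\R_+r_0$. Since $\innp{r_1,r_0}\leq0$, it follows that $\Pro_Cx_0=0$.

Write $g_\varepsilon$ for the function $g$ of this family. For fixed $\tau\geq0$ it has two properties.
\begin{enumerate}[label=(\alph*)]
\item If $\xi\in K(\tau)$, then there are points $z_\varepsilon$ with $g_\varepsilon(z_\varepsilon)\leq\varepsilon^2\tau$ and $z_\varepsilon\to(\xi,0,0)$ as $\varepsilon\downarrow0$.
\item If $g_\varepsilon(\xi_\varepsilon,\zeta_\varepsilon,\omega_\varepsilon)\leq\varepsilon^2\tau$ and $\xi_\varepsilon\to\xi$ along a sequence $\varepsilon\downarrow0$, then $\xi\in K(2\tau)$.
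\end{enumerate}
To prove them, let $\nu_i$ be the norm of the normal $(b_i,\varepsilon^{-1}c_i,-\varepsilon^{-2}\gamma_i)$. Then $\varepsilon^2\nu_i\geq\gamma_i$ and $\varepsilon^2\nu_i\to\gamma_i$.

For (a), take a solution $v$ of \eqref{eq:system} with $t=\tau$, and put $z_\varepsilon:=(\xi,\varepsilon v,0)\in W_m$. For $i<m$ we have $\dist(z_\varepsilon,W_i)\leq\gamma_i\tau/\nu_i\leq\varepsilon^2\tau$.

In (b) we have $\omega_\varepsilon\leq\varepsilon^2\tau$, and hence
\[
\innp{b_i,\xi_\varepsilon}+\innp{c_i,\varepsilon^{-1}\zeta_\varepsilon}\leq\gamma_i\tau+\nu_i\varepsilon^2\tau=2\gamma_i\tau+o(1)\qquad(i<m).
\]
The right-hand sides $(w_i)$ for which the system $\innp{c_i,v}\leq w_i$, $i<m$, is solvable form a finitely generated cone, which is closed. Passing to the limit gives $\xi\in K(2\tau)$.

\textbf{Step 3: finitely many stopping times.}
For $\tau_0>0$, put
\[
\tau_j:=\tau_0A^{-j}\quad(1\leq j\leq J),\qquad\tau_{J+1}:=0,\qquad s_j:=\varphi(\chi\tau_j/2)/N\quad(0\leq j\leq J+1).
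\]
Choose first $\tau_0$ so that $s_0=1$, and then $J\geq1$ so that $s_J\leq2/N$. These choices do not depend on $\varepsilon$. With $s_{-1}:=1$, Lemma~\ref{lem:slow} gives $0\leq s_{j-1}-s_j\leq2/N$ for $0\leq j\leq J+1$. Let $\Delta_j:=\theta(s_{j-2})-\theta(s_j)$ for $1\leq j\leq J+1$. Then $\sum_j\Delta_j\leq2\Theta$, and $0\leq\Delta_j\leq8\tan(\Theta/2)/N$ by \eqref{eq:angle}. Hence
\begin{equation}\label{eq:Delta}
\sum_{j=1}^{J+1}\Delta_j^2\leq\delta.
\end{equation}

We claim that every sufficiently small $\varepsilon$ works. If not, then along a sequence $\varepsilon\downarrow0$ there are $L$-admissible sequences $(x_k^\varepsilon)$ starting at $x_0$ whose limits have first components of norm at most $1-\delta$. All their terms lie in the unit ball, because $0\in C$. After passing to a subsequence, the limits
\[
y_j:=\lim_{\varepsilon\downarrow0}x^\varepsilon_{k(\varepsilon^2\tau_j)}\quad(1\leq j\leq J),\qquad y_{J+1}:=\lim_{\varepsilon\downarrow0}x^\varepsilon_\infty
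\]
exist, where $k(\cdot)$ is the stopping time of Lemma~\ref{lem:stop} for $(x_k^\varepsilon)$. Put $y_0:=x_0$, and let $\xi_j$ be the first component of $y_j$. By assumption, $\norm{\xi_{J+1}}\leq1-\delta$. Lemma~\ref{lem:stop}(ii) and (b) give
\begin{equation}\label{eq:inside}
\xi_j\in K(4L\tau_j)\qquad(1\leq j\leq J).
\end{equation}
Property (a) and Lemma~\ref{lem:stop}(iii), or Lemma~\ref{lem:stop}(i) when $j=J+1$, give
\begin{equation}\label{eq:fejer}
\norm{y_j-(\xi,0,0)}\leq\norm{y_{j-1}-(\xi,0,0)}\qquad\big(\xi\in K(\tau_j),\ 1\leq j\leq J+1\big).
\end{equation}

\textbf{Step 4: the norm is almost preserved.}
Let $\Psi(\xi,\zeta,\omega):=(2-\norm\xi)^2+\norm\zeta^2+\omega^2$. This is the squared distance to the circle of radius $2$ about the origin in $\R^2\times\{0\}\times\{0\}$. We prove by induction that
\begin{equation}\label{eq:Psi}
\Psi(y_j)\leq1+2\sum_{i=1}^{j}\Delta_i^2\qquad(0\leq j\leq J+1).
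\end{equation}
In view of \eqref{eq:Delta}, this inequality implies
\begin{equation}\label{eq:big}
\norm{\xi_j}\geq2-\sqrt{1+2\delta}>1-\delta\geq\tfrac12.
\end{equation}
For $j=0$ we have $\Psi(y_0)=1$. Assume \eqref{eq:Psi} for $j-1$. Then $s(\xi_{j-1})\leq s_{j-2}$. This is clear for $j=1$, and for $j\geq2$ it follows from \eqref{eq:wedge}, \eqref{eq:inside} and \eqref{eq:big}:
\[
s(\xi_{j-1})\leq\varphi(8L\tau_{j-1})/N=\varphi(\chi\tau_{j-2}/2)/N=s_{j-2}.
\]
Put $s:=\min\{s(\xi_{j-1}),s_j\}$ and $\xi:=2r(s)/\norm{r(s)}$. Since $a(\xi)\leq2/\chi$, \eqref{eq:wedge} shows that $\xi\in K(\tau_j)$. The angle $\alpha$ between $\xi$ and $\xi_{j-1}$ is at most $\Delta_j$. By \eqref{eq:fejer} and $\norm{\xi_{j-1}}\leq1$,
\[
\Psi(y_j)\leq\norm{y_j-(\xi,0,0)}^2\leq\norm{y_{j-1}-(\xi,0,0)}^2=\Psi(y_{j-1})+4\norm{\xi_{j-1}}(1-\cos\alpha)\leq\Psi(y_{j-1})+2\Delta_j^2.
\]
This proves \eqref{eq:Psi}. For $j=J+1$, \eqref{eq:big} contradicts $\norm{\xi_{J+1}}\leq1-\delta$.
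\end{proof}

\begin{theorem}\label{thm:lower}
Let $q\geq2$ and $n\geq1$ be integers, $m:=3qn+5$ and $L\geq m$. For each of the following inequalities, there are $m$ halfspaces in $\R^{3n+3}$ with nonempty intersection $C$, and a point $x_0\notin C$, such that every $L$-admissible sequence starting at $x_0$ satisfies it:
\begin{enumerate}
\item $\norm{x_\infty-\Pro_Cx_0}\geq(1-51q^{-n})\dist(x_0,C)$;
\item $\norm{x_\infty-x_0}\geq(2-202q^{-2n/3})\dist(x_0,C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N:=q^n$.

(i): The claim is trivial if $N\leq51$. Otherwise apply Proposition~\ref{prop:turn} with $\Theta=\pi/2$, for which $\delta=8\pi/N<1/2$.

(ii): The claim is trivial if $202N^{-2/3}\geq1$, since $x_\infty\in C$. Otherwise take $\Theta:=\pi-N^{-1/3}$. Then $\tan(\Theta/2)\leq2N^{1/3}$, so $\delta\leq101N^{-2/3}<1/2$. Proposition~\ref{prop:turn} gives $\dist(x_0,C)=1$ and
\[
\norm{x_0-x_\infty}\geq\innp{r_1,r_1-\beta r_0}\geq1+(1-\delta)\cos(N^{-1/3})\geq2-102N^{-2/3}.\qedhere
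\]
\end{proof}

\section{Compositions with one halfspace and many hyperplanes}\label{sec:one}

The relative error vanishes for any number of hyperplanes, and also for one hyperplane followed by one halfspace. No bound below $1$ holds for the common generalization of these two cases.

\begin{theorem}\label{thm:one}
Let $\ell\geq2$ be an integer. There are $2\ell^7$ hyperplanes and one halfspace in $\R^4$, with a common point, such that cyclic projections in a suitable order and from a suitable starting point have $\err\geq1-26/\ell^2$.
\end{theorem}

\begin{proof}
Let $e_1,\ldots,e_4$ be the standard basis, and identify $\R^3$ with $e_4^\perp$. Put $q:=\ell^3$ and $p:=\ell^7$, and choose unit vectors $a_1,a_2\in\spn\{e_1,e_2\}$ at an angle $\pi/q$. For $i=1,2$, let the $i$th \emph{block} consist of the hyperplanes through $0$ with normals
\[
\cos(j\pi/p)\,e_4+\sin(j\pi/p)\,a_i\qquad(j=1,\ldots,p),
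\]
in this order. A sweep consists of the first block, the second block, and the halfspace
\[
W:=\{x:\innp{x,u}\leq0\},\qquad u:=\sqrt{1-\ell^{-2}}\,e_1-\ell^{-1}e_3.
\]
The intersection is $C=\R_+e_3$. Take $x_0:=e_2\in W$, so that $\Pro_Cx_0=0$ and $\dist(x_0,C)=1$. None of the projections decreases the third coordinate. It therefore suffices to find $k$ with $\innp{x_k,e_3}\geq1-26/\ell^2$.

\textbf{Step 1: the hyperplanes imitate a rotation.}
The $i$th block fixes $a_i^\perp\cap\R^3$ pointwise and maps $a_i$ to $-\cos^p(\pi/p)\,a_i$. On $\R^3$ it differs in norm from a reflection by $1-\cos^p(\pi/p)\leq\pi^2/(2p)$. The two blocks together thus map $\R^3$ into itself, and differ there by at most $\pi^2/p$ from a rotation $Q$ about $e_3$ through the angle $2\pi/q$. Define
\[
y_0:=x_0,\qquad y_{k+1}:=\Pro_WQy_k=Qy_k-t_ku,\qquad t_k\geq0.
\]
All these points lie in $W$ and in the unit ball, and $\norm{x_k-y_k}\leq k\pi^2/p$ by nonexpansiveness.

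\textbf{Step 2: little norm is lost.}
Since $y_k\in W$, we have $t_k\leq\norm{Qy_k-y_k}\leq2\pi/q$. Since $\innp{y_k,e_3}=\ell^{-1}\sum_{j<k}t_j\in[0,1]$, we have $\sum_jt_j\leq\ell$. Hence
\[
\norm{y_k}^2=1-\sum_{j<k}t_j^2\geq1-2\pi/\ell^2\qquad(k\geq0).
\]

\textbf{Step 3: the sequence approaches the axis.}
Split the first $\ell^5$ indices into $\ell^2$ runs of length $q$. In one of them, starting at some $k<\ell^5$, the $t_j$ sum to at most $1/\ell$. For $0\leq j<q$ we then have $\norm{Q^jy_k-y_{k+j}}\leq1/\ell$, and so $\innp{Q^jy_k,u}\leq1/\ell$. Write $y_k=w+se_3$ with $w\in\spn\{e_1,e_2\}$ and $s\in[0,1]$. For one of these $j$ we have $\innp{Q^jw,e_1}\geq\cos(\pi/q)\norm w$. Therefore
\[
\tfrac23\norm w\leq\sqrt{1-\ell^{-2}}\,\cos(\pi/q)\norm w\leq(1+s)/\ell\leq2/\ell.
\]
Thus $s\geq s^2=\norm{y_k}^2-\norm w^2\geq1-(2\pi+9)/\ell^2$. By Step~1,
\[
\innp{x_k,e_3}\geq1-(2\pi+9+\pi^2)/\ell^2\geq1-26/\ell^2.\qedhere
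\]
\end{proof}

The upper bound and the two constructions now combine as follows.

\begin{theorem}\label{thm:summary}
\leavevmode
\begin{enumerate}
\item The estimate \eqref{eq:main} holds for every $m\geq1$. It remains true if the supremum is restricted to families of halfspaces.
\item There is an absolute constant $c$ such that, for $1\leq h\leq m$ and $4\leq d\leq m$,
\[
\frac1{512}\big(m\Phi(h,d)\big)^{-3}\leq1-\kappa(m,h,d)\leq c\,\big(m\Phi(h,d)\big)^{-1/144}.
\]
\item For cyclic projections onto at most $m$ halfspaces, the supremum of $\norm{x_0-x_\infty}/\dist(x_0,C)$ is $2-2^{-\Theta(m)}$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:methods}, we may take $L=m$ throughout.

(i): In Theorem~\ref{thm:upper} we have $B=m^22^m$ and $\log_2(2B)\leq3m$, which gives the left inequality. The right one is trivial for $m\leq48$. For larger $m$, apply Theorem~\ref{thm:lower}(i) with $q=2$ and $n=\lfloor(m-5)/6\rfloor\geq(m-10)/6$, and note that $51\cdot2^{10/6}<2^8$.

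(ii): Write $\Phi:=\Phi(h,d)$ and $\kappa:=\kappa(m,h,d)$. In Theorem~\ref{thm:upper} we now have $B\leq(m\Phi)^2$ and $\log_2(2B)\leq2m\Phi$, which gives the left inequality.

Theorem~\ref{thm:one}, with the largest $\ell$ such that $2\ell^7+1\leq m$, gives $1-\kappa=O(m^{-2/7})$. It remains to prove that $1-\kappa=O(\Phi^{-1/72})$, because the right inequality follows from the geometric mean of these two bounds. Put $d':=\min\{d,h\}$, so that $\Phi=\Phi(h,d')$.

\textbf{Case 1:} $d'\leq11$. Then $\Phi\leq(h+1)^{11}\leq(2m)^{11}$, and the bound $O(m^{-2/7})$ suffices.

\textbf{Case 2:} $d'\geq12$. Let $n:=\lfloor d'/12\rfloor\geq d'/24$ and $q:=\lfloor2h/d'\rfloor\geq2$. Then $3qn+5\leq h/2+5\leq h$ and $3n+3\leq d$. The standard estimate for sums of binomial coefficients gives
\[
\Phi\leq(\mathrm eh/d')^{d'}\leq\big(\mathrm e(q+1)/2\big)^{d'}\leq q^{3d'}\leq q^{72n}.
\]
Theorem~\ref{thm:lower}(i) now yields $1-\kappa\leq51\Phi^{-1/72}$.

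(iii): The ratio is at most $1+\err$, so (i) bounds it from above. Theorem~\ref{thm:lower}(ii), with $q$ and $n$ as in the proof of (i), bounds the supremum from below.
\end{proof}

\section{Conclusion and future work}

For general families of $m$ halfspaces, the exact two-set results of \cite{Ouyang} give way to a bound on the relative error that improves on the trivial one by $2^{-\Theta(m)}$, and by no more. Reordering the sets, averaging the projections with equal weights, or always choosing a farthest set does not change this. The exponential dependence is caused by the halfspaces alone. Hyperplanes have a polynomial effect, which is present as soon as there is one halfspace.

Two questions remain. First, \eqref{eq:main} places the limit points of $-\frac1m\log_2(1-\kappa(m,m,m))$ in $[1/6,1]$, and we have not determined them. Second, the examples of Section~\ref{sec:lower} are very badly conditioned, and we have not estimated the size of their coefficients. It would be interesting to know whether an exponentially small gap is possible for rational data whose encoding length is polynomial in $m$.

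\end{document}
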